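# Bayesian inverse problems with partial observations and an arbitrary singular basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear inverse problem with degree of ill-posedness $p$ and a signal of smoothness $\beta$ is observed with Gaussian noise at $n$ design points. Gugushvili, van der Vaart and Yan obtained the white noise posterior contraction rates under two conditions: discrete orthogonality of the singular basis, and $\beta+p>1/2$. We remove the first. For every operator there are a sequence of design points and a transformation of the data for which the posterior has the white noise risk, including the leading constant. The second condition cannot be dropped for deterministic designs, but a randomised design removes it too. For the posterior given the untransformed data we find a dichotomy. With a prior of regularity $\alpha$ and a deterministic design, the white noise minimax rate is attainable for every operator if and only if $\alpha+1/2\le\beta\le2\alpha+p+1$. Outside this range, and in particular for $\alpha=\beta$, there is an operator for which every design and every scaling of the prior lose a power of $n$. We also treat the coverage of credible balls.

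## 1. Introduction

Much of the statistical theory of linear inverse problems concerns the white noise model
$$Z=Af+n^{-1/2}W, \tag{1}$$
in which $A$ is a known compact operator and $f$ is to be recovered; see [5]. The singular value decomposition turns (1) into a sequence model. Hence the behaviour of the Gaussian series posteriors studied in [11] depends on $A$ only through its singular values.

The situation changes if $Af$ is measured at finitely many points,
$$Y_i=Af(x_i)+\xi_i,\qquad i=1,\dots,n, \tag{2}$$
with independent standard normal errors. Now the values of the singular functions at the design points matter. Gugushvili, van der Vaart and Yan [10, Theorem 3.1] recovered the rates of [11] in model (2) when $\beta+p>1/2$. They assumed that the singular functions are exactly orthogonal on the design and alias in a prescribed way, as the sine basis does on a regular grid. They point out that this assumption restricts generality.

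Later Bayesian work [17, Chapter 8], [18], [12] covers more general priors and adaptation. It assumes an interpolation space on which the empirical and $L^2$ norms are equivalent, together with a bound on the interpolation error. Asymptotic equivalence of regression and white noise is known for classical smoothness classes [4], [16]. Frequentist rates for random designs are available under boundedness conditions on the kernel [3], [9]. Arbitrary orthonormal systems have been treated in the theory of recovery from exact function values [13], [8], [6], and some of our tools come from there.

We ask what remains of [10, Theorem 3.1] when nothing is assumed about the singular functions. The answer has two parts.

First, as in [10], we condition on a transformation of the data into a truncated sequence model. The whole theorem then survives, for every operator, with one deterministic sequence of design points that serves all $n$, $p$, $\beta$ and all the priors considered. The posterior risk agrees with that in (1) to first order. With a randomised design this holds for all $\beta>0$ (Theorem 3.1).

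Second, without discrete orthogonality the transformed data need not be sufficient, and conditioning on all the data can be worse. We determine exactly the smoothness range in which the full posterior can attain the white noise minimax rate for every operator (Theorem 3.3). A boundedness condition restores the whole range of [10] (Theorem 3.4).

Section 2 constructs the designs and the sequence model. The results are stated in Section 3 and proved in Section 4, using auxiliary lemmas from Section 5.

### 1.1. Notation

For a real sequence $u$ let $\|u\|_t^2:=\sum_k k^{2t}u_k^2$, let $S^t:=\{u:\|u\|_t<\infty\}$, and write $\|\cdot\|$ for $\|\cdot\|_0$. The coordinate vectors are $e_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$, on the index $k$, or on a signal ranging over a fixed ball. We write $a_n\sim b_n$ if the ratio tends to one and $a_n\ll b_n$ if it tends to zero. Statements involving $n$ are made for all sufficiently large $n$.

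## 2. Sequence model

### 2.1. Singular value decomposition

Let $H_1$ be an infinite-dimensional separable Hilbert space and $(\mathcal X,\mu)$ a probability space. The following is in force throughout.

**Assumption 2.1.** The operator $A:H_1\to L^2(\mu)$ satisfies $A\varphi_k=a_k\psi_k$, where $\{\varphi_k\}$ is an orthonormal basis of $H_1$, $\{\psi_k\}$ is an orthonormal system, and $a_k\asymp k^{-p}$ for some $p>0$.

We identify $f$ with its coefficients $f_k=\langle f,\varphi_k\rangle$, and $g=Af$ with its coefficients $g_k=a_kf_k$. Thus $f\in S^\beta$ if and only if $g\in S^s$, where
$$s:=\beta+p.$$

To give meaning to point values, fix versions of the $\psi_k$. Put $d_k:=c_0k\log^2(k+1)$, with $c_0$ such that $\sum_k1/d_k=1$. The set
$$\mathcal X_0:=\Big\{x:\sum_k\psi_k(x)^2/d_k<\infty\Big\}$$
has measure one, and equals $\mathcal X$ for a uniformly bounded system. For $x\in\mathcal X_0$ and $t>1/2$, the functional $g(x):=\sum_kg_k\psi_k(x)$ is continuous on $S^t$. Deterministic design points are taken in $\mathcal X_0$, and repetitions are allowed. For a random design whose law is absolutely continuous with respect to $\mu^n$, any version of $g$ may be used.

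### 2.2. Design points

Discrete orthogonality will be replaced by a one-sided inequality.

**Assumption 2.2.** There are $t>1/2$, integers $m=m_n$, numbers $\tilde n\asymp n$ and weights $0\le w_k=w_{k,n}\lesssim(k/m)^{2t}$ such that
$$\tilde n\sum_{k\le m}g_k^2\le\sum_{i=1}^ng(x_i)^2+\tilde n\sum_{k>m}w_kg_k^2 \tag{3}$$
for all finitely supported $g$, and hence by continuity for all $g\in S^t$.

No upper bound on the empirical norm is required. For this reason the assumption can always be met.

**Theorem 2.3 (Universal design).** For every orthonormal system $\{\psi_k\}$ there is a sequence $x_1,x_2,\ldots\in\mathcal X_0$ whose first $n$ terms satisfy Assumption 2.2 with
$$m=\lfloor n/\log^5n\rfloor,\qquad \tilde n\sim n. \tag{4}$$
The same points and weights serve for every $t>1/2$.

The points are selected greedily by the lower barrier method of Batson, Spielman and Srivastava [2]. One-sided inequalities with equal weights on finite-dimensional spaces were derived by that method in [1] and [6, Proposition 8]. Optimal orders for noiseless recovery by weighted least squares are in [8] and [6]. For the statistical problem we need equal weights on the observations, control of the infinite tail and $\tilde n\sim n$, all at once.

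**Remark 2.4.** The earlier conditions imply Assumption 2.2. Write $\langle u,v\rangle_d:=n^{-1}\sum_iu(x_i)v(x_i)$.

Under [10, Assumption 2.11], the functions $\psi_1,\dots,\psi_{n-1}$ are orthonormal for $\langle\cdot,\cdot\rangle_d$. Moreover, for $k<n$ and $l\ge1$, only one $j\in[ln,(l+1)n)$ has $\langle\psi_j,\psi_k\rangle_d\ne0$, and these products are bounded. The Cauchy–Schwarz and Bessel inequalities then give, for $m<n$ and $t>1/2$,
$$\sum_{k\le m}g_k^2\le2\langle g,g\rangle_d+Cm\sum_{j\ge n}(j/n)^{2t}g_j^2 .$$
This yields (3) with $\tilde n=n/2$ and $m=\lfloor n^{2t/(2t+1)}\rfloor$.

Interpolation conditions of the type used in [12], [18], when read in the scale $S^t$, give $\|g\|^2\lesssim\langle g,g\rangle_d+n^{-2t}\|g\|_t^2$. This yields (3) with $m$ a small multiple of $n$.

### 2.3. Sequence formulation

The next lemma replaces the discrete Fourier transform. Part (ii) uses the weighted least squares method of Cohen and Migliorati [7], with a sampling density that stays close to one from below.

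**Lemma 2.5.**

(i) Let Assumption 2.2 hold with $t\le s$. There are an $m\times n$ matrix $T$ and a centred Gaussian vector $\xi'$, independent of the data, such that $U^n:=TY^n+\xi'$ satisfies
$$U_k=a_kf_k+R_k+\tilde n^{-1/2}\zeta_k,\qquad k=1,\dots,m, \tag{5}$$
for $f\in S^\beta$. Here the $\zeta_k$ are independent standard normal variables, $R=R(f)$ vanishes if $f_k=0$ for all $k>m$, and
$$\mathbb E\|R\|^2\lesssim m^{-2s}\|f\|_\beta^2. \tag{6}$$

(ii) For every $\{\psi_k\}$ there is a random design such that, conditionally on the design, (5) holds with $m$ and $\tilde n$ as in (4). The bound (6) then holds for every $\beta>0$.

The expectation in (6) is over the design and is superfluous in (i). For the designs of Theorem 2.3 and Lemma 2.5(ii), the transformation depends only on $\{\psi_k\}$, $n$ and the design points.

We use the priors of [10] and [11]. Let $\lambda_k:=\rho_n^2k^{-1-2\alpha}$, with $\alpha>0$ and $\rho_n^2n\to\infty$. Under $\Pi^m$ the $f_k$ are independent $\mathcal N(0,\lambda_k)$ variables for $k\le m$, and zero for $k>m$. The value $m=\infty$ is allowed. Put
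$$\nu:=\alpha+p+\tfrac12,\qquad N:=(\rho_n^2n)^{1/(2\nu)},\qquad\Lambda_k:=\frac1{a_k^2\lambda_k}\asymp n\Big(\frac kN\Big)^{2\nu}.$$
Since $R=0$ under $\Pi^m$, the posterior given $U^n$ and the design makes $f_1,\dots,f_m$ independent, with
$$f_k\mid U^n\sim\mathcal N(b_kU_k,\sigma_k^2),\qquad b_k:=\frac{\tilde n}{a_k(\tilde n+\Lambda_k)},\qquad\sigma_k^2:=\frac{1}{a_k^2(\tilde n+\Lambda_k)}. \tag{7}$$
We also write $\tau_k^2:=b_k^2/\tilde n\le\sigma_k^2$.

## 3. Main results

### 3.1. Contraction rates

Define the posterior risk
$$\mathcal R_n(f_0\mid U):=\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi_n(f\mid U^n),$$
and define $\mathcal R_n(f_0\mid Y)$ in the same way for the posterior given $Y^n$. The benchmark is the posterior risk in model (1) under $\Pi^\infty$,
$$\mathcal R_n^*(f_0)=\sum_k\frac{\Lambda_k^2f_{0,k}^2}{(n+\Lambda_k)^2}+\sum_k\frac{1}{a_k^2(n+\Lambda_k)}\Big(1+\frac n{n+\Lambda_k}\Big). \tag{8}$$
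By Lemma 5.3, its supremum over a ball of $S^\beta$ is of exact order $\varepsilon_n^2$, where
$$\varepsilon_n:=\varepsilon_{n,1}\vee\varepsilon_{n,2},\qquad\varepsilon_{n,1}:=N^{-(\beta\wedge2\nu)},\qquad\varepsilon_{n,2}:=N^{p+1/2}n^{-1/2}.$$
This is the rate in [11] and in [10, Theorem 3.1].

**Theorem 3.1 (Posterior contraction: arbitrary operator).** Let $\alpha,\beta,p,K>0$, and consider the posterior (7) in one of the following cases:

(a) $\beta+p>1/2$ and the design is that of Theorem 2.3;

(b) the design is that of Lemma 2.5(ii);

(c) the design satisfies Assumption 2.2 with $t\le\beta+p$ and $m\gtrsim n^{1/(2\beta+2p+1)}$.

Then $\sup_{\|f_0\|_\beta\le K}\mathcal R_n(f_0\mid U)\lesssim\varepsilon_n^2$. Consequently, for every $M_n\to\infty$,
$$\sup_{\|f_0\|_\beta\le K}\mathbb E_{f_0}\Pi_n\big(f:\|f-f_0\|\ge M_n\varepsilon_n\mid U^n\big)\to0 .$$
In cases (a) and (b), if $\varepsilon_n\to0$, then also
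$$\sup_{\|f_0\|_\beta\le K}\big|\mathcal R_n(f_0\mid U)-\mathcal R_n^*(f_0)\big|=o(\varepsilon_n^2), \tag{9}$$
so the ratio of the two maximal risks tends to one.

For $\rho_n=1$ the rate is $n^{-(\alpha\wedge\beta)/(2\alpha+2p+1)}$. If $\beta\le2\alpha+2p+1$, the scaling
$$\rho_n\asymp n^{(\alpha-\beta)/(2\beta+2p+1)} \tag{10}$$
gives $n^{-\beta/(2\beta+2p+1)}$, the minimax rate in model (1). By Remark 2.4, case (c) covers all bases and designs admitted in [10].

In case (a), the total variation distance between the laws of (5) with and without $R$ is at most $\tilde n^{1/2}\|R\|$, which tends to zero uniformly on balls of $S^\beta$. Limiting probabilities for other procedures in the truncated sequence model, such as empirical Bayes, therefore carry over as well.

The randomisation in (b) is needed when $\beta+p\le1/2$. This reflects the familiar unboundedness of point evaluation.

**Proposition 3.2.** Let $\psi_k(x)=\sqrt2\sin(k\pi x)$ on $[0,1]$, and let $\beta+p\le1/2$. For every finite design there is a finitely supported $f$ with $\|f\|_\beta\le1$, $\|f\|\ge1/2$ and $Af(x_i)=0$ for all $i$. Hence no procedure with a deterministic design is uniformly consistent on the unit ball of $S^\beta$.

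Under discrete orthogonality, the Fourier coefficients used in [10] give the same posterior as $Y^n$. One might therefore expect Theorem 3.1 to hold for the posterior given $Y^n$, at least for a well chosen design. The next theorem gives the exact range in which the optimal rate survives.

**Theorem 3.3 (Posterior contraction: untransformed data).** Let $\alpha,\beta,p,K>0$ with $\beta+p>1/2$, and consider the condition
$$\alpha+\tfrac12\le\beta\le2\alpha+p+1. \tag{11}$$

(i) Suppose (11) holds, the prior is $\Pi^\infty$, and the design satisfies Assumption 2.2 with $t\le\nu$ and $m\gtrsim N$. Then
$$\sup_{\|f_0\|_\beta\le K}\mathcal R_n(f_0\mid Y)\lesssim\varepsilon_n^2 .$$
In particular, the design of Theorem 2.3 and the scaling (10) give the contraction rate $n^{-\beta/(2\beta+2p+1)}$ for every operator.

(ii) Suppose (11) fails. Then there are an operator into $L^2[0,1]$ with $a_k=k^{-p}$ and $\mathcal X_0=[0,1]$, a number $\delta>0$, and infinitely many $n$ with the following property. For every design $x_1,\dots,x_n$, every $\rho_n\ge n^{-1/2}$, and both priors $\Pi^{n-1}$ and $\Pi^\infty$,
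$$\sup_{\|f_0\|_\beta\le1}\mathbb E_{f_0}\Pi_n\big(f:\|f-f_0\|\ge n^{\delta-\beta/(2\beta+2p+1)}\mid Y^n\big)\ge\frac1{12}.$$

Part (ii) includes the matched prior $\alpha=\beta$, $\rho_n=1$, truncated as in [10]. For the operator in (ii), the posterior given $U^n$ has the white noise rate, while the posterior given all the data is polynomially slower whatever the design.

The upper endpoint in (11) is the classical one for Tikhonov regularisation in Hilbert scales [14]. In that theory a two-sided norm equivalence also allows signals rougher than the penalty. Part (ii) shows that no choice of design can secure this in general.

The counterexample uses singular functions that are very large on small sets. Sets of small mass also obstruct two-sided discretisation with equal weights [6, Example 9]. The embedding condition of [9] excludes this behaviour, and a standard matrix concentration argument then gives the following complement.

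**Theorem 3.4 (Posterior contraction: bounded signals).** Suppose that $\sup_x\sum_kk^{-2t}\psi_k(x)^2<\infty$ for some $t\in(1/2,s\wedge\nu]$. Let $\varepsilon_n\to0$ and $N^{2t}\log n=o(n)$, and let the prior be $\Pi^{n-1}$ or $\Pi^\infty$. Then, for $\mu^{\mathbb N}$-almost every sequence of design points and every $K>0$,
$$\sup_{\|f_0\|_\beta\le K}\big|\mathcal R_n(f_0\mid Y)-\mathcal R_n^*(f_0)\big|=o(\varepsilon_n^2).$$

The supremum is taken after the design has been fixed. The growth condition on $N$ always holds for the scaling (10). For a uniformly bounded system we may take $1/2<t<s\wedge(p+1/2)$, and then the only requirements are $\beta+p>1/2$ and $\varepsilon_n\to0$.

### 3.2. Credible sets

Let $\hat f$ be the mean of (7), and fix $\gamma\in(0,1)$. Let $r_{n,\gamma}$ be the radius for which the ball around $\hat f$ has posterior mass $1-\gamma$. Put $\tilde\beta:=\beta\wedge(2\alpha+2p+1)$.

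**Theorem 3.5 (Credible sets: arbitrary operator).** In cases (a) and (b) of Theorem 3.1, let $\varepsilon_n\to0$. The coverage $\mathbb P_{f_0}(\|\hat f-f_0\|\le r_{n,\gamma})$ tends to

(i) one, uniformly over $\|f_0\|_\beta\le1$, if $\rho_n\gg n^{(\alpha-\tilde\beta)/(2\tilde\beta+2p+1)}$;

(ii) zero, along some sequence with $\|f_0^n\|_\beta\le1$, if $\rho_n\ll n^{(\alpha-\tilde\beta)/(2\tilde\beta+2p+1)}$.

Thus the undersmoothing and oversmoothing conclusions of [10, Theorem 3.4] also need no condition on the basis.

## 4. Proofs

Throughout this section $L:=n^{1/(2s+1)}$.

### 4.1. Proof of Theorem 2.3

For $j=1,2,\ldots$, apply Lemma 5.1 with the weights $jd_k$, so that $\phi=1/j$, and keep the first $2^{j-1}$ points. Concatenate these blocks. Let $j(i)$ be the number of the block containing $x_i$, and let $J:=j(n)\le1+\log_2n$.

Add the inequalities of Lemma 5.1 for the $J$ blocks, the last of which may be incomplete. This gives
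$$\sum_{i\le n}g(x_i)^2+J^2\sum_kd_kg_k^2\ge\bar n\sum_kg_k^2,\qquad\bar n:=\sum_{i\le n}\frac{j(i)}{j(i)+1}\sim n.$$
For $m$ as in (4) we have $J^2d_m=O(n/\log n)$. Since $d_k$ increases, (3) holds with $\tilde n:=\bar n-J^2d_m\sim n$ and $w_k:=J^2d_k/\tilde n$.

For each $t>1/2$ the sequence $d_kk^{-2t}$ is eventually decreasing. Hence $w_k\le d_k/d_m\le(k/m)^{2t}$ for $k>m$ and large $n$. ∎

### 4.2. Proof of Lemma 2.5

Write $g=Af$ and $g^m=(g_1,\dots,g_m)$. It suffices to find $T$ with $TT^\top\le I/\tilde n$ such that $R:=T(g(x_i))_i-g^m$ has the stated properties. We then take $\xi'\sim\mathcal N(0,I/\tilde n-TT^\top)$.

(i) By (3), the map
$$\Big((g(x_i))_{i\le n},\ (\sqrt{\tilde nw_k}\,g_k)_{k>m}\Big)\mapsto\sqrt{\tilde n}\,g^m,\qquad g\text{ finitely supported},$$
is a well-defined linear contraction on a subspace of $\mathbb R^n\oplus\ell^2$. Extend it by continuity to the closure, and by zero on the orthogonal complement. Its two components $T_1$ and $T_2$ are contractions, and
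$$\sqrt{\tilde n}\,g^m=T_1(g(x_i))_i+T_2(\sqrt{\tilde nw_k}\,g_k)_{k>m}.$$
This identity extends to $S^t$ by continuity. With $T:=T_1/\sqrt{\tilde n}$ we obtain
$$\|R\|^2\le\sum_{k>m}w_kg_k^2\lesssim\sum_{k>m}(k/m)^{2s}g_k^2,$$
which gives both properties of $R$.

(ii) Let $\eta:=1/\log n$ and $\psi:=(\psi_1,\dots,\psi_m)^\top$. Draw $x_1,\dots,x_n$ independently from the $\mu$-density $\varpi:=1-\eta+\eta\|\psi\|^2/m$. The vectors $\psi(x_i)/\sqrt{\varpi(x_i)}$ have second moment matrix $I$ and squared norm at most $m/\eta$. Let $G$ be their empirical second moment matrix. Lemma 5.2 gives
$$\mathbb P(\|G-I\|\ge\eta)\le4n^2\exp(-\log^2n/24)\le\tfrac12 .$$
The design is this sample conditioned on $\|G-I\|<\eta$. Define
$$Ty:=G^{-1}\frac1n\sum_i\frac{y_i\psi(x_i)}{\varpi(x_i)}.$$
Since $\varpi\ge1-\eta$, we have $TT^\top\le G^{-1}/(n(1-\eta))\le I/\tilde n$, with $\tilde n:=n(1-\eta)^2$.

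Put $g^r:=g-\sum_{k\le m}g_k\psi_k$. Then $R=G^{-1}z$, where $z:=n^{-1}\sum_ig^r(x_i)\psi(x_i)/\varpi(x_i)$. Before conditioning, the summands are independent and centred, so
$$\mathbb E\|z\|^2=\frac1n\int\frac{(g^r)^2\|\psi\|^2}{\varpi}\,d\mu\le\frac m{n\eta}\sum_{k>m}g_k^2.$$
Conditioning at most doubles this bound. Since $\|G^{-1}\|\le(1-\eta)^{-1}$ and $m\le n\eta$, (6) follows. ∎

### 4.3. Proof of Theorem 3.1

By (5) and (7),
$$\mathcal R_n(f_0\mid U)=\mathbb E\sum_{k\le m}\Big(b_kR_k-\frac{\Lambda_kf_{0,k}}{\tilde n+\Lambda_k}\Big)^2+\sum_{k>m}f_{0,k}^2+\sum_{k\le m}(\sigma_k^2+\tau_k^2). \tag{12}$$
Lemma 5.3 gives $b_k^2\le\tilde n\sigma_k^2\lesssim N^{2p}$. By (6) and the last assertion of that lemma,
$$\mathbb E\sum_{k\le m}b_k^2R_k^2+\sum_{k>m}f_{0,k}^2\lesssim N^{2p}m^{-2s}+m^{-2\beta}\le\varepsilon_n^2\big((L/m)^{2s}+(L/m)^{2\beta}\big). \tag{13}$$
In all three cases $m\gtrsim L$, so this is $O(\varepsilon_n^2)$. The remaining contributions to (12) are $O(\varepsilon_n^2)$ by Lemma 5.3, because $\tilde n\asymp n$. Contraction follows from Markov's inequality.

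Now assume (4) and $\varepsilon_n\to0$. Then $N^{2p+1}=o(n)$, so $N\vee L=o(m)$ and (13) is $o(\varepsilon_n^2)$. We pass from (12) to (8) in three steps, each with a uniform error $o(\varepsilon_n^2)$.

First delete $R$ and the middle sum. This is justified by (13) and the Cauchy–Schwarz inequality. Next replace $\tilde n$ by $n$, which multiplies each term by $1+o(1)$, uniformly in $k$. Finally add the terms of (8) with $k>m$. Their sum is at most
$$K^2m^{-2\beta}+2\sum_{k>m}\lambda_k\lesssim m^{-2\beta}+\varepsilon_{n,2}^2(N/m)^{2\alpha}=o(\varepsilon_n^2). \tag{14}$$
This proves (9). ∎

### 4.4. Proof of Proposition 3.2

Let $z_1,\dots,z_J$ be the distinct design points in $(0,1)$; all $\psi_k$ vanish at the endpoints. It suffices to show that the finitely supported $g$ vanishing at the $z_j$ are dense in $S^s$. We can then approximate $A(3\varphi_1/4)$ by such a $g$.

Consider a continuous functional on $S^s$ that annihilates these $g$. On finitely supported sequences it equals $\sum_jc_jg(z_j)$ for some numbers $c_j$. Put $u_k:=\sum_jc_j\psi_k(z_j)$. Continuity gives $\sum_kk^{-2s}u_k^2<\infty$. As $2s\le1$, Kronecker's lemma yields $M^{-1}\sum_{k\le M}u_k^2\to0$.

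On the other hand, $\psi_k(z)\psi_k(z')=\cos k\pi(z-z')-\cos k\pi(z+z')$, so the same averages converge to $\sum_jc_j^2$. The functional is therefore zero. ∎

### 4.5. Proof of Theorem 3.3

Let $\mathbb H:=S^\nu$ for the prior $\Pi^\infty$. For $\Pi^{n-1}$, let $\mathbb H$ consist of the sequences supported on $\{1,\dots,n-1\}$. On $\mathbb H$ define
$$Q(u,u'):=\sum_iu(x_i)u'(x_i)+\sum_k\Lambda_ku_ku'_k,\qquad Q_0(u,u'):=\sum_k(n+\Lambda_k)u_ku'_k.$$
Under the prior, each $Af(x_i)$ is a series in independent standard normal variables with square summable coefficients, because $\nu>1/2$. Normal conjugacy therefore applies. The posterior mean $\hat g\in\mathbb H$ of $Af$ solves $Q(\hat g,u)=\sum_iY_iu(x_i)$ for all $u\in\mathbb H$.

Define $u^k\in\mathbb H$ by $Q(u^k,u)=u_k$ for all $u\in\mathbb H$. The posterior variance of $a_kf_k$ and the sampling variance of $\hat g_k$ are, respectively,
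$$V_k=Q(u^k,u^k)=\sup_{u\ne0}\frac{u_k^2}{Q(u,u)},\qquad V_k'=V_k-\sum_j\Lambda_j(u^k_j)^2\le V_k. \tag{15}$$
With $g:=Af_0$ and $h:=g-\mathbb E_{f_0}\hat g$,
$$\mathcal R_n(f_0\mid Y)=\sum_ka_k^{-2}(h_k^2+V_k+V_k'). \tag{16}$$
If $g\in\mathbb H$, then
$$Q(h,u)=\sum_k\Lambda_kg_ku_k,\qquad u\in\mathbb H. \tag{17}$$

**Part (i).** For $k>m$ we have $\tilde nw_k\lesssim\Lambda_k$ and $n\lesssim\Lambda_k$, because $t\le\nu$ and $m\gtrsim N$. Hence (3) implies $Q_0(u,u)\lesssim Q(u,u)$. By (15) and Lemma 5.3, the variances contribute $O(\varepsilon_{n,2}^2)$ to (16).

Condition (11) says that $\nu\le s\le2\nu$. In particular $g\in\mathbb H$. Taking $u=h$ in (17) and applying the Cauchy–Schwarz inequality, we find
$$Q_0(h,h)\lesssim\sum_k\frac{\Lambda_k^2g_k^2}{n+\Lambda_k}\lesssim n\sum_k\big((k/N)^{4\nu}\wedge(k/N)^{2\nu}\big)g_k^2\le nN^{-2s}\|g\|_s^2.$$
By Lemma 5.3,
$$\sum_ka_k^{-2}h_k^2\lesssim N^{2p}Q_0(h,h)/n\lesssim N^{-2\beta}=\varepsilon_{n,1}^2 .$$
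Under (10) we have $N\asymp L$, so the design of Theorem 2.3 qualifies.

**Part (ii).** We build blocks of singular functions that force a choice on the design. If it omits one of a family of very short intervals, a smooth signal is invisible. If it visits all of them, it measures an unfavourable combination of two frequencies almost exactly, and this biases the posterior.

*Construction.* Since (11) fails, either $s<\nu$ or $s>2\nu$. Put $\eta:=1/(4s+1)<1/3$, so that
$$(1+\eta)s=(1-\eta)(s+\tfrac12). \tag{18}$$
For large $n$ let $q:=\lfloor L^{1-\eta}\rfloor$, and let $D$ be the set of the $q$ odd integers in $(2q,4q)$. Choose an odd integer $k_1\sim L$. Choose an odd integer $k_2$, and define $\kappa>0$, by
$$k_2\sim L^{1+\eta},\quad\kappa:=\eta(\nu-s)\qquad\text{if }s<\nu,$$
$$k_2\sim L^{1-2\eta},\quad\kappa:=2\eta(s-2\nu)\qquad\text{if }s>2\nu.$$
With $z:=1\wedge(k_1/k_2)^\nu$, in both cases
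$$z(k_2/k_1)^{2\nu-s}\sim L^\kappa. \tag{19}$$
The block $B:=D\cup\{k_1,k_2\}$ has $q+2$ elements, all smaller than $n$.

Let $v:=(e_{k_1}+ze_{k_2})/\sqrt{1+z^2}$, and let $v'$ be a unit vector orthogonal to $v$ in the span of $e_{k_1}$ and $e_{k_2}$. Choose an orthonormal basis $o_0,\dots,o_q$ of $\mathbb R^D\oplus\mathbb Rv'$ with $\langle o_j,v'\rangle=(q+1)^{-1/2}$ for all $j$. For instance, take the image of the standard basis of $\mathbb R^{q+1}$ under an isometry that sends the normalised vector of ones to $v'$. Then $v,o_0,\dots,o_q$ is an orthonormal basis of $\mathbb R^B$.

Carry out this construction for sample sizes $n_1<n_2<\cdots$, and attach the index $l$ to the objects belonging to $n_l$. Let $n_l$ increase so quickly that the blocks $B_l$ are disjoint, $2^l\le L_l^{\kappa/4}$, and $\sum_l(q_l+1)e^{-n_l}<1/4$. Choose mutually disjoint intervals in $[0,1/2)$: for each $l$, an interval $I_l$ of length $2^{-l-2}$ and intervals $I_{l,0},\dots,I_{l,q_l}$ of length $e^{-n_l}$. Define
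$$(\psi_k(x))_{k\in B_l}:=\begin{cases}2^{(l+2)/2}\,v_l,&x\in I_l,\\ e^{n_l/2}\,o_{l,j},&x\in I_{l,j},\\ 0,&\text{otherwise.}\end{cases}$$
For all remaining $k$, which include the even integers, put $\psi_k(x):=2\sin(2k\pi x)1_{[1/2,1]}(x)$. This system is orthonormal, and $\mathcal X_0=[0,1]$. Set $A\varphi_k:=k^{-p}\psi_k$, so that $\Lambda_k=n(k/N)^{2\nu}$ exactly.

Fix $n=n_l$, a design, and a scaling $\rho_n\ge n^{-1/2}$, which means $N\ge1$. We drop the index $l$ where possible and put $\theta:=\min\{\kappa/(8\nu),1/2\}$. The constants below do not depend on $l$, the design or the scaling.

*Case 1: $N>L^{1+\theta}$.* For even $k\le L^{1+\theta}$ we have $k<n$ and $Q(e_k,e_k)\le5n$. Thus $V_k\ge1/(5n)$, and for every $f_0$,
$$\mathcal R_n(f_0\mid Y)\gtrsim L^{(1+\theta)(2p+1)}/n=L^{-2\beta+\theta(2p+1)}.$$

*Case 2: some $I_{l,j}$ contains no design point.* Take $g:=o_j/\|o_j\|_s$, so that $\|f_0\|_\beta=1$. The function $g$ is supported on $I_{l,j}$, hence $\mathbb E_{f_0}\hat g=0$. By (18),
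$$\|o_j\|_s\le(4q)^s+q^{-1/2}(k_1\vee k_2)^s\lesssim q^s.$$
The component of $o_j$ in $\mathbb R^D$ has squared norm $q/(q+1)$, so $\|o_j\|_p\gtrsim q^p$. Therefore
$$\mathcal R_n(f_0\mid Y)\ge\|g\|_p^2\gtrsim q^{-2\beta}\asymp L^{-2\beta+2\eta\beta}.$$

*Case 3: $N\le L^{1+\theta}$ and every $I_{l,j}$ contains a design point.* Take $g:=k_2^{-s}e_{k_2}$, so that again $\|f_0\|_\beta=1$. Because the supports are disjoint, $Q$ does not couple $B$ with its complement. By (17), $h\in\mathbb R^B$ and $Qh=\Lambda g$, where $\Lambda:=\operatorname{diag}(\Lambda_k)_{k\in B}$. On $\mathbb R^B$,
$$Q=\Lambda+\omega vv^\top+\Gamma,\qquad0\le\omega\le2^{l+2}n,\qquad\Gamma v=0,\qquad\Gamma\ge e^n(I-vv^\top).$$

Write $h=yv+h'$ with $h'\perp v$. From $h^\top Qh=h^\top\Lambda g$ and the Cauchy–Schwarz inequality,
$$e^n\|h'\|^2\le h^\top Qh\le g^\top\Lambda g\le n^{1+2\nu}.$$
Multiplying $Qh=\Lambda g$ by $v^\top$ gives
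$$y(v^\top\Lambda v+\omega)=v^\top\Lambda g-v^\top\Lambda h'.$$
The condition number of $\Lambda$ is at most $n^{2\nu}$. It follows that
$$h_{k_1}=\frac z{1+z^2}\cdot\frac{\Lambda_{k_2}k_2^{-s}}{v^\top\Lambda v+\omega}+O(e^{-n/3}).$$
The choice of $z$ ensures $v^\top\Lambda v\le2\Lambda_{k_1}$. Also $\omega/\Lambda_{k_1}\lesssim2^lL^{2\nu\theta}\le L^{\kappa/2}$. By (19), the leading term is therefore bounded below by a multiple of
$$z(k_2/k_1)^{2\nu-s}k_1^{-s}L^{-\kappa/2}\asymp L^{-s+\kappa/2}.$$
Hence $\mathcal R_n(f_0\mid Y)\ge k_1^{2p}h_{k_1}^2\gtrsim L^{-2\beta+\kappa}$.

The three cases are exhaustive. Thus there is $\delta>0$ such that, for all large $l$, every design and scaling admit an $f_0$ with $\|f_0\|_\beta\le1$ and $\mathcal R_n(f_0\mid Y)\ge2n^{2\delta}L^{-2\beta}$. If $Y^n$ is drawn from $\mathbb P_{f_0}$ and then $f$ from the posterior, $f-f_0$ is Gaussian with second moment $\mathcal R_n(f_0\mid Y)$. Lemma 5.4 completes the proof. ∎

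### 4.6. Proof of Theorem 3.4

We keep the notation of (15) and (16). For $u,u'\in S^t$ put
$$|u|_N^2:=\sum_k\big(1+(k/N)^{2t}\big)u_k^2,\qquad\mathcal E(u,u'):=\sum_iu(x_i)u'(x_i)-n\sum_ku_ku'_k.$$
The vectors $\big(\psi_k(x_i)(1+(k/N)^{2t})^{-1/2}\big)_k$ have squared norm $O(N^{2t})$ and second moment operator at most $I$. Let $\delta_n:=C(N^{2t}\log n/n)^{1/2}$ with $C$ large, so that $\delta_n\to0$. By Lemma 5.2 and the Borel–Cantelli lemma, almost surely for all large $n$,
$$|\mathcal E(u,u')|\le n\delta_n|u|_N|u'|_N,\qquad u,u'\in S^t. \tag{20}$$
Fix such a design sequence. Since $t\le\nu$, we have $n|u|_N^2\lesssim Q_0(u,u)$ on $\mathbb H$. Thus the form $Q-Q_0=\mathcal E$ has norm $O(\delta_n)$ relative to $Q_0$.

For $e_k\in\mathbb H$, the white noise counterpart of $u^k$ is $u_*^k:=e_k/(n+\Lambda_k)$, and $Q(u^k-u_*^k,u)=-\mathcal E(u_*^k,u)$. Hence the $Q_0$-norm of $u^k-u_*^k$ is $O(\delta_n)(n+\Lambda_k)^{-1/2}$. By (15), $V_k$ and $V_k'$ differ from their white noise values by $O(\delta_n)/(n+\Lambda_k)$. The total effect on (16) is $O(\delta_n\varepsilon_{n,2}^2)$.

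Let $h^*$ be the white noise counterpart of $h$ under the same prior. As $N\le n$, we have $|h_k^*|\lesssim(1\wedge(k/N)^{2\nu})|g_k|$. Consequently
$$|h^*|_N^2\lesssim N^{-2t}\|g\|_t^2\lesssim N^{-2t}.$$
Subtracting the equations for the two expected posterior means shows that $u:=h^*-h\in\mathbb H$ satisfies $Q(u,u)=\mathcal E(h^*,u)$. By (20), $Q_0(u,u)\lesssim n\delta_n^2N^{-2t}\asymp\log n$. Lemma 5.3 now gives
$$\sum_ka_k^{-2}u_k^2\lesssim\frac{N^{2p}\log n}{n}=o(N^{2p}L^{-2s})=o(\varepsilon_n^2).$$
So (16) differs by $o(\varepsilon_n^2)$ from the white noise risk under the same prior. For $\Pi^{n-1}$, it remains to apply (14) with $m=n-1$. ∎

### 4.7. Proof of Theorem 3.5

We combine (13) with the argument of [11]. The number $r_{n,\gamma}^2$ is the $(1-\gamma)$-quantile of $X:=\sum_{k\le m}\sigma_k^2\zeta_k^2$. The noise in $\hat f$ has squared norm $X':=\sum_{k\le m}\tau_k^2\zeta_k^2$.

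By Lemma 5.3, both variables have mean $O(\varepsilon_{n,2}^2)$. Their variances are at most $2\max_k\sigma_k^2\sum_k\sigma_k^2\lesssim\varepsilon_{n,2}^4/N$. Since $N=o(m)$, the indices in $[N,2N]$ give
$$\mathbb EX-\mathbb EX'=\sum_{k\le m}\frac{\sigma_k^2\Lambda_k}{\tilde n+\Lambda_k}\gtrsim\varepsilon_{n,2}^2.$$
By Chebyshev's inequality, $r_{n,\gamma}\asymp\varepsilon_{n,2}$, and $\mathbb P(\sqrt{X'}\le r_{n,\gamma}-c\varepsilon_{n,2})\to1$ for some $c>0$.

By (13), the rest of $\hat f-f_0$ equals $-(\Lambda_kf_{0,k}/(\tilde n+\Lambda_k))_{k\ge1}$, up to a term of norm $o_P(\varepsilon_n)$, uniformly in $f_0$. The supremum of the norm of this vector over $\|f_0\|_\beta\le1$ is of order $\varepsilon_{n,1}$. The conditions in (i) and (ii) are equivalent to $\varepsilon_{n,1}\ll\varepsilon_{n,2}$ and $\varepsilon_{n,1}\gg\varepsilon_{n,2}$, respectively. Both claims follow from the triangle inequality. ∎

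## 5. Auxiliary lemmas

The first lemma is an infinite-dimensional form of the lower barrier argument of [2]. A potential weighted by a trace class operator is used for the upper barrier in [6]. Here one is used for the lower barrier, and no upper barrier is needed.

**Lemma 5.1.** Let $\{\psi_k\}$ be orthonormal on a probability space, and let $c_k>0$ satisfy $\phi:=\sum_k1/c_k<\infty$. There are points $x_1,x_2,\ldots$ with $\sum_k\psi_k(x_i)^2/c_k<\infty$ such that, for every $n\ge1$ and every finitely supported $g$,
$$\sum_{i=1}^ng(x_i)^2+\sum_kc_kg_k^2\ge\frac n{1+\phi}\sum_kg_k^2.$$

*Proof.* Put $C:=\operatorname{diag}(1/c_k)$, $v(x):=(\psi_k(x)/\sqrt{c_k})_k$ and $\delta:=1/(1+\phi)$. Then $v(x)\in\ell^2$ almost everywhere, and $\int\langle v,Bv\rangle\,d\mu=\operatorname{tr}(CB)$ for bounded $B$. We choose the points so that
$$M_n:=I+\sum_{i\le n}v(x_i)v(x_i)^\top-n\delta C$$
is positive with bounded inverse and $\operatorname{tr}(CM_n^{-1})\le\phi$. Testing $M_n\ge0$ on $(\sqrt{c_k}g_k)_k$ then proves the lemma. The operator $M_0=I$ has these properties.

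Suppose $M=M_n$ has them, and let $P:=C^{1/2}M^{-1}C^{1/2}$. Since $\|P\|\le\operatorname{tr}P\le\phi$, we have $C\le\phi M$, and so $M-\delta C\ge\delta M$. Put $B:=(M-\delta C)^{-1}$ and $\tilde P:=C^{1/2}BC^{1/2}$. The resolvent identity gives
$$\tilde P-P=\delta P\tilde P=\delta\tilde PP .$$
Let $\Delta:=\operatorname{tr}(\tilde P-P)=\delta\operatorname{tr}(P\tilde P)\ge0$. By the Cauchy–Schwarz inequality and $\delta\phi\le1$,
$$\Delta^2\le\delta^2\operatorname{tr}(P)\operatorname{tr}(P\tilde P^2)\le\delta\operatorname{tr}(P\tilde P^2).$$
Consequently
$$\operatorname{tr}\tilde P^2=\operatorname{tr}(P\tilde P)+\delta\operatorname{tr}(P\tilde P^2)\ge\Delta(1+\phi)+\Delta^2\ge\Delta(1+\operatorname{tr}\tilde P).$$
As $\mu$ is a probability measure, this says that the function $\langle v,BCBv\rangle-\Delta(1+\langle v,Bv\rangle)$ has nonnegative integral. Choose $x_{n+1}$ with $v=v(x_{n+1})\in\ell^2$ at which it is nonnegative. Then $M_{n+1}=B^{-1}+vv^\top$ is positive with bounded inverse. The Sherman–Morrison formula gives
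$$\operatorname{tr}(CM_{n+1}^{-1})=\operatorname{tr}\tilde P-\frac{\langle v,BCBv\rangle}{1+\langle v,Bv\rangle}\le\operatorname{tr}P\le\phi.\qquad∎$$

**Lemma 5.2 (Lemma 1 in [15] and the remark following it).** Let $y_1,\dots,y_n$ be i.i.d. vectors in a separable Hilbert space, with $\|y_1\|\le M$ almost surely and $\|\mathbb Ey_1y_1^\top\|\le1$. Then, for $\delta\ge0$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iy_iy_i^\top-\mathbb Ey_1y_1^\top\Big\|\ge\delta\Big)\le4n^2\exp\Big(-\frac{n\delta^2}{16M^2+8M^2\delta}\Big).$$

The next lemma collects routine estimates of the kind used in [11].

**Lemma 5.3.** As $N\to\infty$,
$$\sup_k\frac{k^{-\beta}\Lambda_k}{n+\Lambda_k}\asymp\varepsilon_{n,1},\qquad\sup_k\frac{a_k^{-2}}{n+\Lambda_k}\lesssim\frac{N^{2p}}n,\qquad\sum_k\frac{a_k^{-2}}{n+\Lambda_k}\asymp\varepsilon_{n,2}^2.$$
Moreover, $\varepsilon_n\ge L^{-\beta}\vee N^pL^{-s}$ for $L=n^{1/(2s+1)}$.

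*Proof.* We have $n+\Lambda_k\asymp n$ for $k\le N$, and $n+\Lambda_k\asymp n(k/N)^{2\nu}$ for $k>N$. The displayed relations follow by splitting at $N$ and using $2\nu-2p>1$. For the last assertion, use $\varepsilon_{n,1}\ge N^{-\beta}=N^pN^{-s}$ if $N\le L$, and $\varepsilon_{n,2}=N^{p+1/2}L^{-s-1/2}$ if $N>L$. ∎

**Lemma 5.4.** A Gaussian element $X$ of $\ell^2$, not necessarily centred, satisfies $\mathbb P(\|X\|^2\ge\frac12\mathbb E\|X\|^2)\ge1/12$.

*Proof.* Each coordinate satisfies $\mathbb EX_k^4\le3(\mathbb EX_k^2)^2$. By the Cauchy–Schwarz inequality, $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Now apply the Paley–Zygmund inequality. ∎
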